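# A Short Proof that Scaling Gives a Genuinely Polynomial Dual Simplex Algorithm for the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uncapacitated minimum cost flow problem on a strongly connected graph $G=(V,E)$ with no negative directed circuit. Orlin (1984) proved that Edmonds-Karp scaling solves it in $O((|V|^2\log|V|)(|E|+|V|\log|V|))$ steps, when truncating a number and locating its leading bit count as steps. He also proved that a dual simplex algorithm, started at a shortest path tree, attains this time and makes $O(|V|^3\log|V|)$ pivots. We give a short proof of these bounds, and of their refinements for supplies with few bits, using a single algorithm. The proof needs no proximity estimate, permanent edges, contraction or perturbation. In their place is a pigeonhole argument: the subset sums of the supplies occupy only $O(|V|\log|V|)$ scales.

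**Key words:** minimum cost flow, dual simplex, scaling, strongly polynomial algorithm, subset sums.

## Introduction

Let $G=(V,E)$ be a directed graph with $V=\{0,1,\dots,m\}$ and $m\ge1$. The problem to be solved is

$$\begin{aligned}&\text{Minimize} && cx\\ &\text{Subject to} && Ax=b,\quad x\ge0.\end{aligned}\tag{1}$$

Row $v$ of $Ax$, for $v=1,\dots,m$, is the flow out of $v$ minus the flow into $v$. Vertex $0$ has no row. The data are real, and the unit of flow is chosen so that $-1<b_v\le1$. Let $\mathrm{BIT}(b)$ be the least positive integer $s$ for which $2^sb$ is integral, or $\infty$ if there is none, and put

$$U^*=\min\bigl(|V|^2\log|V|,\ |V|\,\mathrm{BIT}(b)\bigr).$$

Logarithms are to base 2. We keep two assumptions from Orlin (1984).

**A1.** $G$ is strongly connected.

**A2.** No directed circuit has negative cost.

The first can be arranged by joining each vertex to $0$ with expensive artificial edges in both directions. If the second fails, (1) has no optimum. We also keep Orlin's arithmetic steps: addition, subtraction, comparison, truncation at a given binary place, and locating a leading bit.

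Under these assumptions we prove that one algorithm solves (1)

- with $O(U^*)$ shortest path augmentations,
- with $O(|V|U^*)$ dual simplex pivots, counted from a shortest path tree, and
- in $O(U^*(|E|+|V|\log|V|))$ arithmetic steps in all.

These are the bounds of Theorems 1 and 3 and Section 5 of Orlin (1984), and they imply the bound of his Theorem 2. Ties may be broken arbitrarily, and every leaving variable is strictly negative in the current basic solution of (1). The only outside results used are the running times of the Bellman-Ford algorithm and of Fibonacci heaps.

## 1. Background

Edmonds and Karp (1972) solved (1) by rounding $b$ and restoring its bits one at a time. Tardos (1985) gave the first genuinely (now called strongly) polynomial algorithm. Orlin (1984) showed that scaling itself becomes genuinely polynomial when uneventful scales are skipped, and that it can be carried out by dual simplex pivots.

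The closest later work is that of Orlin, Plotkin and Tardos (1993), who also turn scaling into dual pivot rules, and of Armstrong and Jin (1997), who treat capacitated networks directly. Orlin (1993) reduced the number of shortest path problems to $O(|V|\log|V|)$ with a non-simplex algorithm. It is presented by Korte and Vygen (2012) and formally verified by Abdulaziz and Ammer (2026). Our aim is a simpler proof of the 1984 bounds; we do not match the later improvements.

All the strongly polynomial analyses of this scaling method that we know follow one plan. They bound the total future change in the flow on an edge. They deduce that an edge with large flow stays positive, so that it may be fixed or contracted. They then show that new edges of this kind keep appearing.

We need none of these three stages. If a tree is infeasible at scale $\Delta$, the violated edge exhibits a subset sum of $b$ of size about $\Delta$. The number of such scales is limited by arithmetic alone, whatever the graph, the costs and the history of the algorithm.

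The counting statement, Lemma 1, is a variant of a lemma of Goemans on geometrically decreasing subset sums, which Radzik (1998) used to analyze Newton's method. Asadi et al. (2026) apply a bound of the same kind to policy iteration. Our proof of it is the familiar pigeonhole argument behind Siegel's lemma and the bounds on dissociated sets; see Lev and Yuster (2011). We have not seen it used to count the phases of Edmonds-Karp scaling, and this use is the main contribution of the paper.

The other ingredients have known origins. Strongly feasible trees are due to Cunningham (1976) and to Barr, Glover and Klingman (1977). Performing Dijkstra's algorithm by dual pivots on such trees is Orlin's (1984) idea; see also Akgül (1988). Resetting the scale from the current solution has a counterpart in Orlin (1993). We orient strong feasibility oppositely to Orlin (1984), and we pivot before each augmentation rather than after it. With these choices, one formula for the next scale replaces his binary searches, and one growing set replaces his count of indegrees.

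Section 2 counts the scales that matter and shows how to skip ahead to one of them. Section 3 gives the algorithm and bounds its pivots. Section 4 bounds its running time.

## 2. Edmonds-Karp Scaling and Critical Scales

### Notation and Definitions

A *scale* is a number $\Delta=2^k$ with $k$ an integer. We write $\lceil b\rceil_\Delta$ for the vector obtained by rounding each $b_v$ up to a multiple of $\Delta$. Thus $0\le\lceil b_v\rceil_\Delta-b_v<\Delta$, and each entry of $\lceil b\rceil_{2\Delta}-\lceil b\rceil_\Delta$ is $0$ or $\Delta$. We write $\mathbf 1_v$ for the $v$th unit vector and $y(S)$ for $\sum_{v\in S}y_v$.

Spanning trees are rooted at $0$. An edge $a$ of a tree $T$ is *upward* if it points toward $0$, and *downward* otherwise. Let $B(a)$ be the set of vertices that $a$ separates from $0$. The basic solution of $Ax=y$ given by $T$ vanishes off $T$, and on $T$ it is

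$$x^T_a(y)=\begin{cases}y(B(a))&\text{if $a$ is upward,}\\ -y(B(a))&\text{if $a$ is downward.}\end{cases}\tag{2}$$

The tree is *feasible for $y$* if $x^T(y)\ge0$. It is *strongly feasible for $y$* if, in addition, every downward edge has positive flow.

Given potentials $\pi$, the reduced cost of $e=(u,w)$ is $c_e-\pi_u+\pi_w$. The tree is *dual feasible* if some $\pi$ makes the reduced costs zero on $T$ and nonnegative elsewhere. A dual feasible tree that is feasible for $b$ is optimal for (1).

### The Number of Critical Scales

Call a scale $\Delta$ *critical* if some $S\subseteq\{1,\dots,m\}$ satisfies

$$\Delta\le -b(S)<2m\Delta.$$

**LEMMA 1.** *Let $L=\lceil\log 4m^2\rceil$. Fewer than $3mL$ scales are critical.*

**PROOF.** Suppose not. List $3mL$ critical scales in decreasing order and keep every $L$th one. This gives $\Delta_1,\dots,\Delta_{3m}$ with $\Delta_{j+1}\le\Delta_j/(4m^2)$. Let $\sigma_j=-b(S_j)$ be a sum showing that $\Delta_j$ is critical. Then

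$$0<\sigma_{j+1}<2m\Delta_{j+1}\le\Delta_j/(2m)\le\sigma_j/(2m).$$

Consider the sums $\sum_jk_j\sigma_j$ with digits $k_j\in\{0,\dots,2m-1\}$. Different digit strings give different sums. Indeed, if two strings first differ at $j$, that place contributes at least $\sigma_j$ to the difference, while the later places contribute less than $(2m-1)\sigma_j\sum_{i\ge1}(2m)^{-i}=\sigma_j$. So there are $(2m)^{3m}=(8m^3)^m$ distinct sums.

But each sum has the form $-\sum_vz_vb_v$ with integers $0\le z_v<6m^2$. So there are at most $(6m^2)^m$ of them, a contradiction. □

### Skipping to a Critical Scale

**LEMMA 2.** *Let $T$ be strongly feasible for $\lceil b\rceil_\Gamma$, where $\Gamma$ is a scale, and suppose that $\delta=\max(-x_a^T(b):a\in T)$ is positive. Put*

$$\Delta=\min\bigl(\Gamma/2,\ 2^{\lfloor\log\delta\rfloor}\bigr),\qquad y=\lceil b\rceil_{2\Delta}.$$

*Then*

*(i) $T$ is strongly feasible for $y$;*

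*(ii) $\Delta$ is critical.*

**PROOF.** We have $b\le y\le\lceil b\rceil_\Gamma$. By (2), the downward edges therefore have positive flow both for $y$ and for $b$.

(i) If $2\Delta=\Gamma$ there is nothing to prove. Otherwise $2\Delta>\delta$, and each upward edge has $x_a^T(y)\ge x_a^T(b)\ge-\delta>-2\Delta$. Since $x_a^T(y)$ is a multiple of $2\Delta$, it is nonnegative.

(ii) An edge $a$ attaining $\delta$ must be upward. Let $S=B(a)$. By (i), $y(S)\ge0$, and so

$$\Delta\le\delta=-b(S)\le y(S)-b(S)<2m\Delta.\qquad\square$$

## 3. A Genuinely Polynomial Dual Simplex Algorithm

### The Pivot Rule

Only upward edges will leave the tree. To *pivot out* an upward edge $a$ of a dual feasible tree, put $S=B(a)$ and replace $a$ by an edge from $V\setminus S$ to $S$ of least reduced cost $\theta$. Such an edge exists by A1. Adding $\theta$ to every potential outside $S$ shows that the new tree is dual feasible. When $x_a^T(b)<0$, this is the usual dual simplex pivot for (1).

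**ALGORITHM 1.**

```
Begin
    let T be a tree of shortest paths from all vertices to vertex 0;
    let Δ = 1;
    while T is not feasible for b do                       (a phase)
    begin
        let δ be the largest of the numbers −x^T_a(b), a ∈ T;
        replace Δ by min(Δ/2, 2^⌊log δ⌋);
        let y = ⌈b⌉_{2Δ};
        for each v with y_v > ⌈b_v⌉_Δ do                   (an augmentation)
        begin
            while the path in T from 0 to v has an upward edge a
                  with x^T_a(y) = 0 do
                pivot out the one nearest to v;
            decrease y_v by Δ;
        end
    end
end.
```

The first tree exists by A1 and A2. It is dual feasible, with the distances to $0$ as potentials. All its edges are upward, so it is strongly feasible for $\lceil b\rceil_1\ge0$. Finding it is our phase 1. The simplex procedures for phase 1 in Orlin (1984) end with just such a tree and may be substituted; as in his Theorem 2, we count pivots from that point on.

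**LEMMA 3.** *Let $y\ge b$ be a vector of multiples of $\Delta$ with $y_v>b_v$. Let $T$ be dual feasible and strongly feasible for $y$. Then the augmentation at $v$ makes at most $m$ pivots, and each leaving edge has negative flow in the current basic solution of (1). The resulting tree is dual feasible and strongly feasible for $y-\Delta\mathbf 1_v$.*

**PROOF.** Let $x=x^T(y)$. Only edges with $x_a=0$ leave, so $x$ remains the basic solution for $y$ through all the pivots.

Say that $u$ *reaches* $w$ if the path from $u$ to $w$ in the current tree traverses no edge of zero flow backward. This relation is transitive. At first every vertex reaches $0$, by strong feasibility. Pivoting continues exactly as long as $0$ does not reach $v$. Let $S$ be the set of vertices that reach $v$. We show that each pivot enlarges $S$ and preserves the property

$$\text{every vertex reaches $0$ or $v$.}\tag{3}$$

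Let $a$ be the leaving edge. Then $S=B(a)$. For a vertex outside $B(a)$ cannot reach $v$, since its path traverses $a$ backward. A vertex of $B(a)$ that reaches $0$ reaches the lower end of $a$, and that end reaches $v$ by the choice of $a$. So (3) gives $B(a)\subseteq S$. Since $v\in S$, it follows that

$$x_a^T(b)=b(S)<y(S)=x_a=0.$$

The vertices of $S$ reach $v$ by paths inside $S$. By (3), the others reach $0$, and their paths lie outside $S$. The pivot changes none of these paths, so (3) persists and $S$ loses no vertex. Moreover $S$ gains the tail of the entering edge. Before each pivot $S$ contains $v$ but not $0$, so there are at most $m$ pivots.

When pivoting stops, $0$ reaches $v$. By (3), every vertex then reaches $v$. Decreasing $y_v$ by $\Delta$ sends $\Delta$ units along the tree path from $0$ to $v$. The flows on the upward edges of this path were positive multiples of $\Delta$, so they stay nonnegative. The flows on its downward edges become positive. All other flows are unchanged. Finally, a downward edge off this path is traversed backward on the way from its lower end to $v$, so its flow is positive. □

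**THEOREM 1.** *Assume A1 and A2. Algorithm 1 is a dual simplex algorithm that solves (1) in at most*

$$P=\min\bigl(\mathrm{BIT}(b),\ 3m\lceil\log4m^2\rceil\bigr)$$

*phases. It makes at most $mP=O(U^*)$ augmentations and, starting from its first tree, at most $m^2P=O(|V|U^*)$ pivots.*

**PROOF.** We claim that at each test of the outer loop, $T$ is dual feasible and strongly feasible for $\lceil b\rceil_\Delta$. This holds at the first test. In a phase, Lemma 2(i) shows that $T$ is strongly feasible for the initial $y$. Lemma 3 maintains the properties through the at most $m$ augmentations, after which $y=\lceil b\rceil_\Delta$. This proves the claim.

The scales of successive phases decrease, and they are critical by Lemma 2(ii). By Lemma 1 there are fewer than $3m\lceil\log4m^2\rceil$ phases. Also, $\Delta\le2^{-j}$ after $j$ phases. So after $\mathrm{BIT}(b)$ phases we would have $\lceil b\rceil_\Delta=b$, and the algorithm would stop.

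The last tree is dual feasible and feasible for $b$, hence optimal. Lemma 3 gives the assertions about the pivots. □

## 4. A Computational Analysis of Algorithm 1

The pivots of one augmentation amount to Dijkstra's algorithm run backward from $v$, with $S$ as the set of permanently labeled vertices. We use the Fibonacci heaps of Fredman and Tarjan (1987). On at most $|V|$ items, these take amortized time $O(\log|V|)$ to delete an item, and $O(1)$ to insert an item, find the minimum, or decrease a key.

**THEOREM 2.** *Assume A1 and A2. Algorithm 1, including the computation of its first tree, can be implemented in $O(U^*(|E|+|V|\log|V|))$ arithmetic steps.*

**PROOF.** The Bellman-Ford algorithm finds the first tree in $O(|V||E|)$ steps, and $|V|\le U^*$. Computing $\delta$, $\Delta$ and $y$ takes $O(|V|)$ steps per phase by (2). Computing $x^T(y)$ and the potentials takes $O(|V|)$ steps at the start of each augmentation. By Theorem 1, it remains to perform the pivots of one augmentation in $O(|E|+|V|\log|V|)$ steps.

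We use the set $S$ from the proof of Lemma 3. It only grows, and each pivot raises all potentials outside it by the same amount. So for $u\notin S$ we leave the stored $\pi_u$ unchanged and record the total rise as one number $t$, initially $0$. We keep each $u\notin S$ in a heap with key

$$\min\bigl(c_e-\pi_u+\pi_w:\ e=(u,w)\in E,\ w\in S\bigr),$$

together with an edge attaining it. The key is $\infty$ if there is no such edge. The edge $(u,w)$ of least key is the entering edge, and that key is the new value of $t$.

The vertices that now join $S$ are those that reach $u$ in the subtree on $V\setminus S$. This subtree is part of the tree with which the augmentation began. So a search from $u$ in the adjacency lists of that tree finds them, examining only the lists of the joining vertices. For each of these vertices we add $t$ to its potential, delete it from the heap, and scan its incoming edges to decrease keys. The initial set $S$ is found and treated in the same way, by a search from $v$.

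If $0$ is still outside $S$, then $S=B(a)$ for the next leaving edge $a$. Thus $a$ is the only tree edge with exactly one end in $S$. That end has just joined $S$, so the search has already met $a$.

Each vertex joins $S$ once. Hence the augmentation uses $O(|V|)$ insertions, deletions and minimum queries, $O(|E|)$ key decreases, and $O(|E|)$ other steps. □

Each augmentation sends $\Delta$ units along a residual path of reduced cost zero, which is a shortest residual path from $0$ to $v$. Algorithm 1 is therefore also Edmonds-Karp scaling with some scales skipped, and Theorems 1 and 2 give the non-simplex bound as well as the simplex bounds.

**REMARK.** Lemma 1 also bounds the iterations of the non-simplex algorithm of Orlin (1984) in its original form. That algorithm passes from $\lceil b\rceil_{2\Delta}$ to $\lceil b\rceil_\Delta$ one coordinate at a time. It solves a shortest path problem only when its tree is feasible for the current vector $y$ but not for the next vector $y-\Delta\mathbf 1_v$. By (2), some upward edge $a$ then has $v\in B(a)$ and $y(B(a))=0$. Hence $\Delta\le-b(B(a))<2m\Delta$, and $\Delta$ is critical. This happens at most $m$ times per scale, and so $O(|V|^2\log|V|)$ times in all.
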